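\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand\trp{{\sf T}}
\newcommand\eop{\hfill$\Box$\par\medskip}
\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\E{{\rm E}}
\newcommand\one{{\bf 1}}
\newcommand\thb{\overline{\theta}}
\newcommand\thh{\widehat{\theta}}
\newcommand\bz{\boldsymbol{z}}
\newcommand\bX{\boldsymbol{X}}
\newcommand\be{\boldsymbol{e}}
\newcommand\eps{\varepsilon}
\newcommand\ex{{\rm ex}}
\newcommand\osc{\mathop{\rm osc}\nolimits}
\newcommand\dto{\,\stackrel{\rm d}{\longrightarrow}\,}
\newcommand\jb[1]{\langle #1\rangle}

\begin{document}
\title{Limit laws in the $p$-step-ahead algorithm\\ when the optimal saturated design is not unique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
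At each stage, the $p$-step-ahead algorithm for nonlinear regression design adds the best saturated design, in the
sense of the D-criterion, at the current parameter estimate. Freise, Gaffke and Schwabe proved asymptotic normality
of the least squares and maximum likelihood estimators in this algorithm, provided that all best saturated designs
at the true parameter point have the same information matrix. Here this condition is replaced by a weaker condition
of `algebraic ties'. If ties are resolved by a fixed order, it holds at every interior parameter point of every
analytic model on a finite experimental region. The estimator and the information matrix are shown to converge
jointly in distribution. Their limit law is uniquely determined by a stochastic equation with discontinuous
coefficients and a singular initial state. The estimator is asymptotically normal if and only if the selected
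information matrix does not depend on the direction from which the true parameter point is approached. Otherwise the
information matrices diverge almost surely, and studentization need not help: in a Poisson model the asymptotic
error probability of Wald's confidence ellipsoid is at least $4/3-o(1)$ times the nominal one along a sequence of
levels tending to zero.
\end{abstract}

\section{Introduction}
The central limit theorems of Lai and Wei \cite{LW} and Lai \cite{Lai} for adaptively designed regression
experiments require that the normalized information matrices stabilize. For the adaptive Wynn algorithm this was
established by Pronzato \cite{Pr} and by Freise, Gaffke and Schwabe \cite{FGS1,FGS2}, and for other greedy rules by
Li and Zhao \cite{LZ}. Those algorithms optimize a concave criterion over all designs. The $p$-step-ahead algorithm
of Freise, Gaffke and Schwabe \cite{FGS} optimizes over the saturated designs only. These do not form a convex set,
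and several information matrices may be tied. Theorems 5.2 and 6.2 of \cite{FGS} give asymptotic normality of the
adaptive estimators under a condition (SD) which excludes ties at the true parameter point. As observed in
Example 4 of that paper, (SD) fails in Poisson regression when a covariate has no effect, which is the usual null
hypothesis. We know of no limit theorem for the algorithm at such points.

In the present paper the two theorems are extended to parameter points with ties. We obtain the limit law
(Theorem \ref{th1}), a necessary and sufficient condition for its normality (Theorem \ref{th2}), and a geometric
constant which governs the tail of the limiting Wald statistic (Theorem \ref{th3}). The algorithm, the estimators and
the assumptions on the errors are those of \cite{FGS}. A condition (AT) on the form of the ties remains. It follows from
(SD), and it covers the exceptional Poisson cases and analytic models on finite experimental regions. It does not
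cover ties in which infinitely many limiting matrices are selected as the direction of approach varies.

Related phenomena are known for bandits. Zhang, Janson and Murphy \cite{ZJM} found non-normal limits for tied arms
and a fixed number of batches. Kuang and Wager \cite{KW} and Fan and Glynn \cite{FG} derived diffusion limits for
continuous sampling functions; in \cite{KW} the discontinuous case is mentioned and left aside. The closest work is
that of Han \cite{Han} on Thompson sampling with tied arms. There a singular initial value problem is converted into
a question of ergodicity, which is answered by H\"ormander's theorem. We make the same conversion, but our
coefficients jump. In that situation uniqueness in law is a real issue, since it can fail for uniformly elliptic
diffusions with measurable coefficients (Nadirashvili \cite{Nad}). Bass and Pardoux \cite{BP} proved uniqueness for
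nondegenerate diffusion matrices which are constant on polyhedra. Our equation is not of that kind: it has degenerate
components, these enter the diffusion matrix, and the surfaces of discontinuity may be curved.

Section 2 introduces the conditions and two examples, and Section 3 the algorithm and the stochastic models.
The limit equation is the subject of Section 4. The theorems are stated in Section 5. All proofs are in the
appendix, which consists of a supplement to the examples (A.1), an analytic estimate (A.2), and the proofs of the lemmas
and theorems (A.3, A.4).

\section{General framework}
The experimental region ${\cal X}$ is a compact metric space, the parameter space $\Theta\subseteq\R^p$ is compact,
and the true parameter point $\thb$ is an interior point of $\Theta$. The mean response $\mu(x,\theta)\in\R$ and the
vectors $f_\theta(x)\in\R^p$ are continuous in $(x,\theta)$, and $f_\theta({\cal X})$ spans $\R^p$ for each $\theta$.
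A design $\xi$ has the information matrix $M(\xi,\theta)=\int f_\theta f_\theta^\trp\,{\rm d}\xi$.
For a batch $\bz=(z_1,\ldots,z_p)\in{\cal X}^p$ we put
\[
F(\bz,\theta)=\bigl(\det[f_\theta(z_1),\ldots,f_\theta(z_p)]\bigr)^2,\qquad
M[\bz]=\frac1p\sum_{j=1}^pf_{\thb}(z_j)f_{\thb}^\trp(z_j).
\]
The maximizers of $F(\cdot,\theta)$, with equal weights, are the locally D-optimal saturated designs at $\theta$.
Let ${\cal Z}(\theta)\ne\emptyset$ be the set of those maximizers which the experimenter is willing to use, for
instance all of them, or the first one in a fixed order. We suppose that the graph of ${\cal Z}$ is a Borel set.
By ${\cal Z}^*$ we denote the set of all maximizers of $F(\cdot,\thb)$. The first of the following two conditions is
the one used in \cite{FGS}.

\medskip\noindent
{\em Condition {\rm(SD)}}\\
The matrix $M[\bz]$ is the same for all $\bz\in{\cal Z}^*$.

\medskip\noindent
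{\em Condition {\rm(AT)} (algebraic ties)}\\
There are a homogeneous polynomial $Q\not\equiv0$ on $\R^p$ and a locally constant matrix-valued function $A$ on
$\{Q\ne0\}$ such that $M[\bz_j]\to A(u)$ whenever
\[
0<t_j\to0,\qquad u_j\to u,\qquad Q(u)\ne0,\qquad \bz_j\in{\cal Z}(\thb+t_ju_j).
\]

Thus $A(u)$ is the matrix selected when $\thb$ is approached from the direction $u$. The set $\{Q\ne0\}$ has finitely
many components, each an open cone. So $A$ takes finitely many distinct values $A_1,\ldots,A_m$. They are of the
form $M[\bz]$ with $\bz\in{\cal Z}^*$, hence positive definite. We write ${\cal K}$ for their convex hull, and we set
$A=A_1$ on $\{Q=0\}$.

\begin{lemma}\label{lem-AT}
Each of the following implies {\rm(AT)}.\\
{\rm(i)} Condition {\rm(SD)} holds. In this case $A$ is constant.\\
{\rm(ii)} ${\cal X}$ is finite, $\theta\mapsto f_\theta(x)$ is real analytic near $\thb$ for each $x$, and
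${\cal Z}(\theta)$ consists of the first maximizer in a fixed order of ${\cal X}^p$.\\
{\rm(iii)} The gradient $\nabla_\theta F$ exists and is continuous near ${\cal X}^p\times\{\thb\}$, the convex hull of
$\{\nabla_\theta F(\bz,\thb):\bz\in{\cal Z}^*\}$ is a polytope, and batches in ${\cal Z}^*$ which yield the same
vertex have the same matrix $M[\bz]$. In this case $A(u)$ is the matrix belonging to the vertex whose inner
product with $u$ is largest.
\end{lemma}

The statements in the next two examples are verified in Appendix A.1. They hold for any choice of the sets
${\cal Z}(\theta)$.

\medskip\noindent
{\em Example 1: Poisson regression with two covariates.}\\
Let ${\cal X}=[0,b_1]\times[0,b_2]$, $f(x)=(1,x_1,x_2)^\trp$, $\mu(x,\theta)=\exp(f^\trp(x)\theta)$ and
$f_\theta=\mu^{1/2}f$, with coordinates numbered $0,1,2$. Let $\Theta$ contain a neighborhood of
$\thb=(\overline\vartheta_0,\overline\vartheta_1,\overline\vartheta_2)^\trp$.
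If $\overline\vartheta_1<0=\overline\vartheta_2$, then (AT) holds and $A(u)$ takes two values, according to the sign
of $u_2$. If $\overline\vartheta_1=\overline\vartheta_2=0$, then (AT) holds and $A(u)$ takes four values, according to
the signs of $u_1$ and $u_2$. These are the two cases of \cite[Example 4]{FGS} in which (SD) fails.

\medskip\noindent
{\em Example 2: Logistic regression on a grid.}\\
Let $G(t)=1/(1+e^{-t})$, $\mu(x,\theta)=G(\vartheta_1+\vartheta_2x)$ and $f_\theta(x)=\sqrt{\mu(1-\mu)}\,(1,x)^\trp$.
Take $\thb=(0,1)^\trp$, as in the simulation of \cite{FGS}, but admit only the integers in $[-4,4]$ as design
points. Then (AT) holds and $A(u)$ takes two values, according to the sign of $u_1$.

\section{Adaptive $p$-step-ahead algorithm}
\underline{Algorithm} (see \cite[Section 3]{FGS})
\begin{itemize}
\item[(o)] {\em Initialization:} Responses are observed at a first batch $\bX_1=(X_1,\ldots,X_{n_1})$.
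\item[(i)] {\em Iteration:} After $k$ batches there are $n_k=n_1+(k-1)p$ points $X_i$ with responses $Y_i$. Let
$\xi_k$ be the empirical distribution of the points and $\thh_k$ the estimate computed from these data. The next
responses are observed at a batch $\bX_{k+1}=(X_{n_k+1},\ldots,X_{n_k+p})\in{\cal Z}(\thh_k)$.
\end{itemize}
Let $({\cal F}_k)_{k\ge0}$ be a filtration such that $\bX_k$ is ${\cal F}_{k-1}$-measurable and the responses at
$\bX_k$ are ${\cal F}_k$-measurable. Put $e_i=Y_i-\mu(X_i,\thb)$, and let $\be_k$ be the vector of the errors in batch
$k$. We consider the two models of \cite{FGS}.

\medskip\noindent
{\em Model {\rm(LS)}}\\
On ${\cal X}\times{\rm int}(\Theta)$ the first and second derivatives of $\mu$ in $\theta$ exist and are continuous,
and $f_\theta=\nabla_\theta\mu$. The errors are square integrable, $\E(\be_k|{\cal F}_{k-1})=0$, and almost surely
\[
\E(\be_k\be_k^\trp|{\cal F}_{k-1})\to\sigma^2I_p,\qquad
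\frac1k\sum_{j=1}^k\E\bigl(|\be_j|^2\one\{|\be_j|>\eps\sqrt k\}\big|{\cal F}_{j-1}\bigr)\to0
\]
for a constant $\sigma>0$ and all $\eps>0$. The estimator $\thh_k$ minimizes
$\sum_{i\le n_k}(Y_i-\mu(X_i,\theta))^2$ over $\Theta$ and is strongly consistent. By \cite[Theorem 5.1]{FGS},
consistency is automatic if, for example, the mean responses at any $p$ distinct points determine $\theta$.

\medskip\noindent
{\em Model {\rm(ML)}}\\
We have $\mu(x,\theta)=G(f^\trp(x)\theta)$, where $f$ is continuous and $G$ is twice continuously differentiable
with $G'>0$. The values of $G$ lie in the open mean value interval of a one-parameter natural exponential family with
variance function ${\sf v}$. Given ${\cal F}_{k-1}$, the responses in batch $k$ are independent and follow this family,
with means $\mu(X_i,\thb)$. Moreover $f_\theta=G'(f^\trp\theta)\,{\sf v}(\mu)^{-1/2}f$, and $\thh_k$ is the maximum
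likelihood estimator over $\Theta$. It is strongly consistent by \cite[Theorem 6.1]{FGS}. In this model we put
$\sigma=1$.

\section{Some basic properties of the limit equation}
Let $A$ be as in (AT). The rescaled score $S$, information $V$ and estimation error $U$ will turn out to satisfy
\begin{equation}\label{SDE}
\jb{S}_t=V_t=\int_0^tA(U_r)\,{\rm d}r,\qquad U_t=V_t^{-1}S_t\qquad(0<t\le1).
\end{equation}
A {\em solution} is a continuous $\R^p$-valued martingale $S$ with $S_0=0$, with respect to some filtration
$({\cal G}_t)$, whose matrix-valued bracket $\jb{S}$ satisfies (\ref{SDE}). In other words,
${\rm d}S=A^{1/2}(V^{-1}S)\,{\rm d}W$ for a Brownian motion $W$. Clearly $V_t/t\in{\cal K}$ and $\E|U_t|^2\le C/t$.

\begin{lemma}\label{lem-supp}
Consider any solution. If the open set $O$ meets $\R^p\times{\cal K}$ and $H\in\bigcap_{t>0}{\cal G}_t$ has positive
probability, then
\[
\inf_{0<t\le1}\Prob\bigl(H\cap\{(\sqrt t\,U_t,V_t/t)\in O\}\bigr)>0.
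\]
In particular, the support of $(U_1,V_1)$ is $\R^p\times{\cal K}$.
\end{lemma}

The next lemma takes most of the work.

\begin{lemma}\label{lem-uniq}
The distribution of $(U_1,V_1)$ is the same for all solutions.
\end{lemma}

For $h\in\R^p$ let $\Prob_h$ be the probability measure with density $\exp(h^\trp S_1-\frac12h^\trp V_1h)$ with
respect to $\Prob$, and let $\E_h$ be its expectation.

\begin{lemma}\label{lem-id}
{\rm(i)} $\E\bigl[U_1^\trp A(U_1)U_1\bigr]=p$.\\
{\rm(ii)} If $Q(u)\ne0$ and $L\to\infty$, then $\E_{Lu}|V_1-A(u)|\to0$ and
\[
\Prob\bigl(|U_1-Lu|\le\sqrt L\bigr)\ge\exp\bigl(-{\textstyle\frac12}L^2u^\trp A(u)u-o(L^2)\bigr).
\]
\end{lemma}

Part (ii) bounds the tails of $U_1$ from below, and part (i) fixes a second moment. We shall see that a normal
distribution can comply with both only if $A$ is constant.

\section{Adaptive least squares and maximum likelihood estimators}
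In the three theorems we assume one of the models (LS), (ML), and condition (AT).

\begin{theorem}\label{th1}
Equation {\rm(\ref{SDE})} has a solution, and
\[
\Bigl(\sigma^{-1}\sqrt{n_k}\,(\thh_k-\thb)\,,\ M(\xi_k,\thb)\Bigr)\dto(U_1,V_1).
\]
The limit distribution depends only on the function $A$. The same limit is obtained conditionally on any event of
positive probability in $\bigcup_k{\cal F}_k$.
\end{theorem}

\begin{theorem}\label{th2}
The following statements are equivalent.\\
{\rm(i)} $\sqrt{n_k}\,(\thh_k-\thb)$ converges in distribution to some normal law, with any mean and any covariance
matrix.\\
{\rm(ii)} $M(\xi_k,\thb)$ converges in probability, possibly to a random matrix.\\
{\rm(iii)} The function $A$ is constant.\\
If they hold, the limit in {\rm(i)} is ${\rm N}(0,\sigma^2A_1^{-1})$. In any case, almost surely every matrix in
${\cal K}$ is a cluster point of the sequence $M(\xi_k,\thb)$.
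\end{theorem}

Under (SD) this gives the normal limits of \cite[Theorems 5.2 and 6.2]{FGS}, by Lemma \ref{lem-AT}\,(i). (There
the batches may also be computed from another consistent estimator. Under (SD) this is immaterial, because
$M[\bX_k]$ converges anyway.) In Examples 1 and 2 the estimators have limit distributions which are not normal, and the
information matrices diverge almost surely.

One may hope to recover the classical distribution by studentizing. By Theorem \ref{th1} and consistency, the Wald
statistic
\[
W_k=\sigma^{-2}n_k\,(\thh_k-\thb)^\trp M(\xi_k,\thh_k)\,(\thh_k-\thb)
\]
converges in distribution to $W_\infty=U_1^\trp V_1U_1$. Define the {\em total angle}
\[
\Gamma=\sum_{i=1}^m{\rm N}(0,A_i^{-1})\bigl(\{u:A(u)=A_i\}\bigr),
\]
in which each cone is measured by its own normal distribution.

\begin{theorem}\label{th3}
We have
\[
\liminf_{x\to\infty}\frac{\Prob(W_\infty>x)}{\Prob(\chi^2_p>x)}\ \le\ \Gamma\ \le\
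\limsup_{x\to\infty}\frac{\Prob(W_\infty>x)}{\Prob(\chi^2_p>x)}.
\]
In particular, $W_k$ is not asymptotically $\chi^2_p$-distributed if $\Gamma\ne1$.
\end{theorem}

\noindent
{\em Example 1 (continued).}\\
If $\overline\vartheta_1=\overline\vartheta_2=0$, then $\Gamma=4/3$, see Appendix A.1. So for each $c<4/3$ there are
arbitrarily small $\alpha$ such that the Wald ellipsoid of nominal level $1-\alpha$ misses $\thb$ with probability
greater than $c\alpha$ for all large $k$.

\appendix
\section{Appendix}
\subsection{Supplement to the examples}
{\em Example 1.} Here $\nabla_\theta F(\bz,\theta)=F(\bz,\theta)\sum_jf(z_j)$. So in Lemma \ref{lem-AT}\,(iii) we may
replace the gradient by $z_1+z_2+z_3\in\R^2$. The set ${\cal Z}^*$ is given by \cite[Lemma A.2]{FGS}.

If $\overline\vartheta_1<0=\overline\vartheta_2$, it consists of the triples $(0,0),(0,b_2),(x^*,\beta)$, in any order,
where $x^*=\min\{b_1,2/|\overline\vartheta_1|\}$ and $0\le\beta\le b_2$. The sums fill a segment parallel to the
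second axis. Its end points belong to $\beta=0$ and $\beta=b_2$, and these two triples have different information
matrices.

If both slopes vanish, an optimal triple consists of two adjacent corners of ${\cal X}$ and a point of the opposite
edge. The sums fill the boundary of $[b_1,2b_1]\times[b_2,2b_2]$. The vertices belong to the four triples of corners,
whose information matrices are distinct. For $u_1,u_2<0$ the triple $(0,0),(b_1,0),(0,b_2)$ is selected; call its
matrix $A_1$. If $u$ has the law ${\rm N}(0,A_1^{-1})$, then the values of $f^\trp(x)u$ at these three points are
independent and identically distributed. The event $\{u_1<0,u_2<0\}$ says that the first value is the largest, so it
has probability $1/3$. The other three cones are symmetric to this one. Hence $\Gamma=4/3$.

\medskip\noindent
{\em Example 2.} With $w=G(1-G)$ we have $F(\bz,\thb)=w(z_1)w(z_2)(z_1-z_2)^2$. The function $w$ is even, and its
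rounded values at $0,\ldots,4$ are $0.2500$, $0.1966$, $0.1050$, $0.0452$, $0.0177$. The maximum $0.186$ of $F$ is
attained exactly at $\{-1,2\}$ and $\{-2,1\}$; the next value is $0.176$. The gradient of $\log F$ at $\thb$ is
$-\sum_j\tanh(z_j/2)(1,z_j)^\trp$. For the two optimal pairs the gradients differ in the first coordinate only.
The off-diagonal entries of their information matrices are $\pm(2w(2)-w(1))/2\ne0$. Now apply
Lemma \ref{lem-AT}\,(iii).

\subsection{An estimate near the discontinuities}
This part provides Lemma \ref{lem-key}, on which the proof of Lemma \ref{lem-uniq} rests. Here and in that proof
the letters $X,Y,G,b,m$ do not have their earlier meaning. Positive constants $c,C$ may change from line to line.

Fix $0<\lambda<1$, and let ${\cal S}$ be the set of symmetric matrices with eigenvalues in $[\lambda,1/\lambda]$. We
write $B(x,r)$ for open balls, $B_r=B(0,r)$, and $a:D^2v=\sum a_{ij}\partial_i\partial_jv$. An It\^o process in $\R^p$
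is called {\em regular} if its diffusion matrix, the time derivative of its bracket, lies in ${\cal S}$ and its drift is
bounded by $1/\lambda$. Besides the interior gradient and Schauder estimates \cite{GT,Kr2} we use three classical
facts.
\begin{itemize}
\item[(K)] The mean time which a regular process spends in a Borel set $G$ during $[0,1]$ is at most
$C\,{\rm vol}(G)^{1/p}$, see \cite[Chapter 2]{Kr1}.
\item[(T)] The probability that a regular process stays, during $[0,T]$, within distance $\eta$ of a Lipschitz path with
the same starting point has a positive lower bound depending only on $p,\lambda,\eta,T$ and the Lipschitz constant, see
\cite[Section I.8]{Bass}.
\item[(H)] For operators $\frac12a:D^2+b^\trp\nabla$ with $a(x)\in{\cal S}$ and $|b|\le1/\lambda$, nonnegative solutions
of the homogeneous equation obey Harnack's inequality, and bounded solutions with bounded right-hand side obey an
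interior H\"older estimate. The constants do not depend on the smoothness of $a$ and $b$ (Krylov and Safonov, see
\cite[Section 9.8]{GT}).
\end{itemize}
The reduction to a point singularity transversal to the discontinuities follows the plan of \cite{BP}; for point
singularities see also \cite{CEF}. The hole-filling argument and the blow-up argument below are standard devices of
regularity theory.

The first lemma says that, if a diffusion has difficulty escaping from a point, then the solutions of its equation
are all the flatter near that point.

\begin{lemma}\label{lem-osc}
Let $m\ge2$, let $a$ be a smooth field of symmetric matrices on $\R^m$ with eigenvalues in $[\lambda,1/\lambda]$, and let
$0<\rho\le1/4$. Let $\pi$ be the minimum over $|x|=\rho$ of the probability that the driftless diffusion with matrix $a$,
started at $x$, reaches $\partial B_1$ before $\partial B_{\rho/2}$. If $g$ is continuous on $\overline B_1$ and
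$a:D^2g=0$ in $B_1$, then
\[
\osc_{B_\rho}g\le C_0\,\rho^{\kappa_0}\,\pi\,\osc_{B_1}g,
\]
where $C_0,\kappa_0>0$ depend only on $m$ and $\lambda$.
\end{lemma}

\noindent{\bf Proof.}
Assume $g(0)=0$ and $|g|\le1$. Run the diffusion $X$ from $0$ until it reaches $\partial B_1$. Let $L$ be the local time
of $g(X)$ at zero, so that $|g(X)|-L$ is a martingale. Put $\nu(G)=\E\int\one_G(X)\,{\rm d}L$; then $\nu(B_1)\le1$.
For $r\le1/2$ let $n_r$ be the mean number of successive passages from $\overline B_{r/2}$ to $\partial B_r$, and let
$s_r=\max_{\partial B_r}|g|=\max_{\overline B_r}|g|$. The conditional mean increase of $L$ during a passage is at most
$s_r$. Hence
\begin{equation}\label{hf1}
\nu(\overline B_{r/2})\le n_rs_r.
\end{equation}
Let $g_+$ and $g_-$ solve the equation in the annulus $B_{2r}\setminus\overline B_{r/2}$, with the positive and the
negative part of $g$ as boundary values. Then $g=g_+-g_-$. By the maximum principle, $g$ has a zero on the connected set
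$\partial B_r$, and there $g_+=g_-$. Harnack's inequality therefore gives $\min\{g_+,g_-\}\ge cs_r$ on all of
$\partial B_r$. From a point of $\partial B_r$, the mean increase of $L$ until the exit from the annulus is
$g_++g_--|g|=2\min\{g_+,g_-\}$. Each passage is followed by such a period, and these periods are disjoint. So
\begin{equation}\label{hf2}
n_rs_r\le C\bigl(\nu(B_{2r})-\nu(\overline B_{r/2})\bigr).
\end{equation}
From (\ref{hf1}) and (\ref{hf2}) we get $\nu(B_{r/2})\le\frac{C}{1+C}\nu(B_{2r})$, hence $\nu(B_r)\le Cr^{\kappa_0}$, and
then $n_\rho s_\rho\le C\rho^{\kappa_0}$ by (\ref{hf2}). The last passage to $\partial B_\rho$ is followed by an escape to
$\partial B_1$. By Harnack's inequality, the escape probability is at most $C\pi$ on $\partial B_\rho$. Thus
$1\le C\pi n_\rho$, and the lemma follows.
\eop

Let $Q\not\equiv0$ be any polynomial of degree at most $D_0$, and let $d(x)$ be the distance from $x$ to its real zero
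set. For $\eps>0$, an {\em $\eps$-system} for $Q$ consists of functions $a(x,\omega)\in{\cal S}$, $b(x,\omega)\in\R^p$,
$v(x,\omega)\in\R$ and of a continuous adapted process $(X_t,\omega_t)$ with nonrandom initial state. The functions are
smooth in $x\in B_1$, and $\omega$ is a Euclidean parameter. We require:
\begin{itemize}
\item[(s1)] $|v|$, $|b|$, $|\frac12a:D_x^2v+b^\trp\nabla_xv|$ and the Lipschitz constants of $a$ and $v$ in $\omega$ are at
most $1/\lambda$, and $a(\cdot,\omega)$ is locally constant on $\{d>\eps\}$.
\item[(s2)] Until $X$ leaves $B_1$, the path $\omega_t$ has Lipschitz constant $1/\lambda$, the process $X$ is regular,
and its diffusion matrix equals $a(X_t,\omega_t)$ whenever $d(X_t)>\eps$.
\end{itemize}
An $\eps$-system is an $r$-system for every $r\ge\eps$. Conditionally on the past up to a stopping time, its
continuation is again an $\eps$-system.

A {\em step of size $r$}, where $r\le1$, starts at a stopping time and ends as soon as $X$ has moved the distance $r/2$
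from its starting point or the time $r^2$ has elapsed. Its conditional mean duration is at least $cr^2$. By $\tau_r$ we
denote the end of the step of size $r$ starting at time $0$. With $\delta=1/(2p)$ and $\psi$ ranging over the affine
functions, put
\begin{gather*}
\ex_rg(x)=\min_\psi\sup_{B(x,r)}|g-\psi|,\\
E_r(x,\omega)=\min_\psi\Bigl\{\sup_{B(x,r)}|v(\cdot,\omega)-\psi|+r^{2-\delta}(1+|\nabla\psi|)\Bigr\},\qquad
q_r=r^{-2}E_r\one\{d\le r\}.
\end{gather*}
Under a time integral, $q_r$ stands for $q_r(X_t,\omega_t)$. During a step of size $r$ or $r/2$, the current value of
$q_{2r}$ is at least $c$ times the initial value of $q_r$. So, if such steps start at times $\sigma_i$, do not overlap, and
all end by a time $\tau$, then
\begin{equation}\label{sum}
\E\sum_ir^2q_r(X_{\sigma_i},\omega_{\sigma_i})\le C_1\,\E\int_0^\tau q_{2r}\,{\rm d}t,\qquad C_1=C_1(p,\lambda).
\end{equation}

\begin{lemma}\label{lem-key}
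There are $C$ and $0<\kappa\le1$, depending only on $p,\lambda,D_0$, such that every $\eps$-system with $\eps\le1/8$ and
$X_0=0$ has the following properties.\\
{\rm(i)} $\E\int_0^{\tau_1}q_\eps\,{\rm d}t\le C\eps^\kappa$.\\
{\rm(ii)} Let $\varphi$ be progressively measurable with $|\varphi|\le1/\lambda$. Suppose that
$\Psi_t=v(X_t,\omega_t)+\int_0^t\varphi_r\,{\rm d}r$ is an It\^o process whose drift vanishes whenever $d(X_t)>\eps$.
Then $|\E\Psi_\tau-\Psi_0|\le C\eps^\kappa$ for all stopping times $\tau\le\tau_{1/2}$.
\end{lemma}

\noindent{\bf Proof.}
First we show that, for a given $Q$, (i) implies (ii). We may assume $\eps\le1/16$. Before $\tau$, start a step of size
$\eps$ whenever $d(X_t)\le\eps$ and no step is running. Between the steps $\Psi$ has no drift. During a step, stopped at
$\tau$, the conditional mean increment of $\psi(X)$ is $O(\eps^2|\nabla\psi|)$ for affine $\psi$. So that of $\Psi$ is, in
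absolute value, at most $C$ times the initial value of $E_\eps=\eps^2q_\eps$. Now use (\ref{sum}), and (i) with $2\eps$.

Let ${\cal Q}(D,c)$ be the class of nonzero polynomials of degree at most $D_0$ such that
\[
\max_{|\beta|\le D}|\partial^\beta Q(x)|\ge c\,\max_\beta|\partial^\beta Q(x)|\qquad\mbox{for all }x\in B_1.
\]
By induction on $D$ we prove the lemma for every class ${\cal Q}(D,c)$, with constants which may depend on $c$. The class
${\cal Q}(D_0,1)$ contains all admissible $Q$. For $D=0$ there are no zeros in $B_1$, and (i) is trivial. Let $D\ge1$, and
assume the lemma for $D-1$.

\medskip\noindent
\underline{Part 1: the problem without parameter.}
Let $Q\not\equiv0$ have degree at most $D$, and let $a:\{Q\ne0\}\to{\cal S}$ be locally constant. An {\em $a$-martingale}
is a regular process without drift, with nonrandom starting point, whose diffusion matrix is $a(X_t)$ whenever
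$Q(X_t)\ne0$. Let $a^\eps$ be the mollification of $a$ with radius $\eps$. Weak limits of the diffusions with matrices
$a^\eps$ provide $a$-martingales from every starting point. Call $h$ {\em $a$-harmonic} in an open set $G$ if, along some
sequence $\eps\to0$, it is a locally uniform limit of solutions of $a^\eps:D^2h^\eps=0$. By (H) and the usual barriers,
every continuous function on the boundary of a ball has a continuous $a$-harmonic extension to the ball.

Let $h$ be $a$-harmonic in $G$, let $G_0\subset G$ be compact, and let $X$ be an $a$-martingale. We claim:
\begin{gather}
\mbox{if $X_0\in G_0$, then $h(X)$, stopped on leaving $G_0$, is a martingale;}\label{fr1}\\
\lim_{\rho\to0}\E\int_0^1\rho^{-2}\ex_\rho h(X_t)\one\{X_t\in G_0,\ d(X_t)\le\rho\}\,{\rm d}t=0.\label{fr2}
\end{gather}

Let ${\cal V}$ be the set where all derivatives of $Q$ of order less than $D$ vanish. Suppose that the closure of $B(x,R)$
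lies in $G\setminus{\cal V}$. Then $Q(x+R\,\cdot)\in{\cal Q}(D-1,c)$ for some $c$. Apply the induction hypothesis to
$h^\eps$, after subtracting an affine function and rescaling, and let $\eps\to0$. For $X_0=x$, (ii) shows that $h(X)$ is
a martingale up to $\tau_{R/2}$, and (i) gives
\begin{equation}\label{off}
\E\int_0^{\tau_R}\rho^{-2}\ex_\rho h(X_t)\one\{d(X_t)\le\rho\}\,{\rm d}t\le C(\rho/R)^\kappa\,\ex_Rh(x)\qquad(\rho\le R/8).
\end{equation}
Concatenating steps, we obtain the claim whenever $G_0$ is disjoint from ${\cal V}$.

If ${\cal V}\ne\emptyset$, move one of its points to the origin. By Taylor's formula, $Q$ is homogeneous of degree $D$,
${\cal V}$ is a proper linear subspace, and $Q$ is invariant under translations along ${\cal V}$. Hence $a$ is invariant
under these translations and under dilations. Let $x'$ be the component of $x$ orthogonal to ${\cal V}$, and let
$m=\dim{\cal V}^\perp$. By invariance, the constants in (\ref{off}) can be taken the same for all $x,R$ with
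$2R\le|x'|\le4R$. Differences of $h^\eps$ along ${\cal V}$ solve the same equation as $h^\eps$. Iterating (H) on
difference quotients, as in \cite[Section 5.3]{CC}, we see that all derivatives of $h^\eps$ along ${\cal V}$ are locally
bounded, uniformly in $\eps$.

Fix a compact neighborhood $G_1\subset G$ of $G_0$, and put for small $r$
\[
n(r)=r^{-2}\,\E\int_0^\infty e^{-t}\one\{|X_t'|\le r/2\}\,{\rm d}t,\qquad w(r)=\sup_{y\in{\cal V}\cap G_1}\ex_rh(y).
\]
In Part 2 we prove that
\begin{equation}\label{nw}
n(r)\,w(r)\to0\qquad(r\to0).
\end{equation}
This implies the claim as follows. Start a step of size $r$ whenever $X_t\in G_0$, $|X_t'|\le r$, and no step is running.
The mean number of these steps in a bounded time interval is at most $Cn(4r)$. Affine functions of $X$ are martingales, so
each step, even if stopped early, changes the conditional mean of $h(X)$ by at most $2w(4r)$. Between the steps $h(X)$ is
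a martingale. Letting $r\to0$ yields (\ref{fr1}).

For (\ref{fr2}) fix a small dyadic $R_0$. The times with $|X_t'|\ge4R_0$ contribute $o(1)$, and those with
$|X_t'|\le32\rho$ contribute at most $Cn(64\rho)w(64\rho)$. For dyadic $R\in[8\rho,R_0]$, cover the times with
$X_t\in G_0$ and $2R\le|X_t'|\le4R$ by nonoverlapping steps of size $R$ starting at such times. Their mean number is at most
$Cn(10R)$. By (\ref{off}), they contribute at most $C(\rho/R)^\kappa n(10R)w(10R)$. By (\ref{nw}), the sum over $R$ tends to
zero with $\rho$.

\medskip\noindent
\underline{Part 2: proof of (\ref{nw}).}
Let $\gamma=1$ if $m=1$, and $\gamma=1-\lambda^2/2$ if $m\ge2$. For $\alpha\in{\cal S}$, with block $\alpha'$ on
${\cal V}^\perp$,
\begin{align*}
\alpha:D^2(r^2+|x'|^2)^{\gamma/2}
&=\gamma(r^2+|x'|^2)^{\gamma/2-1}\Bigl({\rm tr}\,\alpha'-(2-\gamma)\frac{x'^{\trp}\alpha'x'}{r^2+|x'|^2}\Bigr)\\
&\ge cr^{\gamma-2}\one\{|x'|\le r\}.
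\end{align*}
It\^o's formula therefore gives $n(r)\le Cr^{-\gamma}$.

{\em The case $m=1$.} On either side of the hyperplane ${\cal V}$, the function $h$ solves an equation with constant
coefficients, and it is smooth on ${\cal V}$. So it is smooth up to ${\cal V}$ from both sides. Suppose that its normal
derivative jumps at some $y\in{\cal V}$, upwards say. Then there is a quadratic polynomial $\widetilde\psi$, with a large
multiple of $|x'|^2$ among its terms, such that $\alpha:D^2\widetilde\psi>0$ for all $\alpha\in{\cal S}$ and
$h-\widetilde\psi$ has a strict local minimum at $y$. For small $\eps$ the function $h^\eps-\widetilde\psi$ has a local
minimum as well, which contradicts $a^\eps:D^2(h^\eps-\widetilde\psi)<0$. Thus $\nabla h$ is locally Lipschitz,
$w(r)\le Cr^2$, and (\ref{nw}) follows.

{\em The case $m\ge2$.} Fix $\rho\le1/4$. The transversal component of the diffusion with matrix $a^\eps$ is itself a
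diffusion. Consider the probability that its norm reaches $1$ before $\rho/2$, as a function of the starting point. These
functions are equicontinuous, by (H) and barriers. Every limit as $\eps\to0$ is $a$-harmonic in $\{\rho/2<|x'|<1\}$, a set
disjoint from ${\cal V}$. By the case of (\ref{fr1}) already proved, the limit equals the corresponding probability for every
$a$-martingale. So the functions converge uniformly. Let $\pi$ be the minimum of the limit on $\{|x'|=\rho\}$. It is
positive by (T).

Consider one passage of $|X'|$ from $[0,\rho r/2]$ to $r$, where $r\le1$. The level $\rho r$ is reached in mean time at most
$C(\rho r)^2$. By dilation invariance, the passage is then completed without a return to $\rho r/2$ with probability at least
$\pi$. So the mean time spent in $[0,\rho r/2]$ is at most $C(\rho r)^2/\pi$. The mean time spent in $[0,r/2]$, discounted from
the start of the passage, is at least $cr^2$. Summing over the passages gives
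\begin{equation}\label{rec1}
n(\rho r)\le C_2\,\pi^{-1}n(r),\qquad C_2=C_2(p,\lambda).
\end{equation}

Let $s(r)$ be the supremum, over $y\in{\cal V}\cap G_1$, of the oscillation of $x'\mapsto h(y+x')$ on $\{|x'|\le r\}$. Then
$w(r)\le s(r)+Cr$. Let $g$ solve the transversal equation for $a^\eps$ in $\{|x'|<r\}$, with boundary values
$h^\eps(y+\cdot)$. Start the diffusion with matrix $a^\eps$ at $y+x'$ and stop it when its transversal component has norm $r$.
Its maximal displacement along ${\cal V}$ has second moment $O(r^2)$. In particular it leaves a fixed neighborhood of $y$ with
probability $O(r^2)$. In that neighborhood $h^\eps$ is bounded and Lipschitz along ${\cal V}$. Optional stopping gives
$|g(x')-h^\eps(y+x')|\le Cr$. Apply Lemma \ref{lem-osc} to $g(r\,\cdot)$, note that $a^\eps(r\,\cdot)=a^{\eps/r}$, and let
$\eps\to0$. This yields
\begin{equation}\label{rec2}
s(\rho r)\le C_0\,\rho^{\kappa_0}\pi\,s(r)+Cr.
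\end{equation}
In the product of (\ref{rec1}) and (\ref{rec2}) the unknown number $\pi$ cancels from the leading term. Choose $\rho$ with
$C_0C_2\rho^{\kappa_0}\le1/2$. Then $n(\rho r)s(\rho r)\le\frac12n(r)s(r)+Cr^{1-\gamma}$ for all small $r$. Since $\gamma<1$,
(\ref{nw}) follows.

\medskip\noindent
\underline{Part 3: contraction at one scale.}
Consider $\eps$-systems with $Q\in{\cal Q}(D,c)$, initial state $(x,\omega)$, and radii $r$ such that
$B(x,r)\subseteq B_{3/4}$. We show that there is an integer $j\ge8$ with the following property. Whenever
$2^{j+2}\eps\le r\le1/j$, one of the numbers $\rho\in\{2^{-4},\ldots,2^{-j}\}$ satisfies
\begin{equation}\label{onestep}
\E\int_0^{\tau_r}q_{\rho r}\,{\rm d}t\le\frac1{2C_1}\,r^2q_r(x,\omega).
\end{equation}

Otherwise there is a counterexample for every $j$, whose data we mark by the index $j$. The left-hand side of
(\ref{onestep}) vanishes if $d(x)>r$. So $r_j^2q_{r_j}(x_j,\omega_j)$ equals $E_{r_j}(x_j,\omega_j)=:\eta_j$. Let $\psi_j$
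attain the minimum defining $\eta_j$. Pass to the variable $z=(x-x_j)/r_j$ and divide time by $r_j^2$. Along a subsequence
the following hold.

The polynomials $Q_j(x_j+r_jz)$, normalized by their largest coefficient, converge to a polynomial $Q_\infty\not\equiv0$. Its
degree is at most $D$, by the definition of ${\cal Q}(D,c)$ and because $r_j\to0$. Since $\eps_j/r_j\to0$, the matrices
$a_j(x_j+r_jz,\omega_j)$ converge locally uniformly on $\{Q_\infty\ne0\}$ to a locally constant field $a$. The rescaled drifts
and the variation of $\omega_t$ tend to zero, so the rescaled processes converge in law to an $a$-martingale $X$. Finally, the
functions
\[
h_j(z)=\bigl(v_j(x_j+r_jz,\omega_j)-\psi_j(x_j+r_jz)\bigr)\big/\eta_j
\]
satisfy $|h_j|\le1$ on $B_1$ and, with rescaled coefficients,
\[
\bigl|{\textstyle\frac12}a_j:D^2h_j+r_jb_j^\trp\nabla h_j\bigr|\le Cr_j^2(1+|\nabla\psi_j|)/\eta_j\le Cr_j^\delta.
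\]
By (H) they converge locally uniformly in $B_1$ to a function $h$.

This function is $a$-harmonic in $B_{3/4}$. Indeed, start the diffusion generated by the operator in the last display at
$z\in B_{3/4}$. Along a further subsequence it converges in law to an $a$-martingale. The exit positions from $B_{3/4}$ converge
too, because a regular process leaves a closed ball immediately after reaching its boundary. By It\^o's formula, $h(z)$ is the
mean of $h$ at the limiting exit position. By (\ref{fr1}), this mean is also the value at $z$ of an $a$-harmonic extension of
$h|_{\partial B_{3/4}}$.

Fix a dyadic $\rho\le1/16$ and $|z|\le1/2$. The best affine approximation $\psi$ of $h$ on $B(z,\rho)$ has
$|\nabla\psi|\le2/\rho$. Using $\psi_j+\eta_j\psi((\cdot-x_j)/r_j)$ as a competitor, we get
\[
\eta_j^{-1}E_{\rho r_j}(x_j+r_jz,\omega)\le\ex_\rho h(z)+\rho^{2-\delta}+o(1),
\]
uniformly in $|z|\le1/2$ and $|\omega-\omega_j|\le r_j^2/\lambda$. Limits of zeros of the rescaled polynomials are zeros of
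$Q_\infty$; let $d_\infty$ be the distance to the latter. By Skorokhod's representation and Fatou's lemma for bounded integrands,
the failure of (\ref{onestep}) implies
\[
\frac1{2C_1}\le\E\int_0^1\bigl(\rho^{-2}\ex_\rho h(X_t)+\rho^{-\delta}\bigr)
\one\{|X_t|\le{\textstyle\frac12},\ d_\infty(X_t)\le\rho\}\,{\rm d}t.
\]
Let $\rho\to0$. The first term tends to zero by (\ref{fr2}). The volume of $B_1\cap\{d_\infty\le\rho\}$ is $O(\rho)$, as for
every nonzero polynomial \cite{Won}. So by (K) the second term is $O(\rho^{1/p-\delta})$. This is a contradiction.

\medskip\noindent
\underline{Part 4: iteration.}
Fix $\eps$. For $2\eps\le r\le1/j$ let $K(r)$ be the smallest constant such that
\[
\E\int_0^{\tau_{r/2}}q_\eps\,{\rm d}t\le K(r)\,r^2q_r(x,\omega)
\]
for all $\eps$-systems considered in Part 3. Up to $\tau_{r/2}$ we have $\eps^2q_\eps\le Cr^2q_r(x,\omega)$, so that
$K(r)\le C(r/\eps)^2$. Let $r\ge2^{j+2}\eps$. For a given system take $\rho$ from (\ref{onestep}), put $r'=\rho r/2$, and cover
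$[0,\tau_{r/2}]$ by consecutive steps of size $r'/2$. They all end before $\tau_r$. By (\ref{sum}) and (\ref{onestep}),
\[
\E\int_0^{\tau_{r/2}}q_\eps\,{\rm d}t\le K(r')\,C_1\,\E\int_0^{\tau_r}q_{\rho r}\,{\rm d}t
\le{\textstyle\frac12}K(r')\,r^2q_r(x,\omega).
\]
Each use of this inequality gains a factor $1/2$ and divides the radius by at most $2^{j+1}$. Hence
$K(r)\le C(\eps/r)^\kappa$ with $\kappa=1/(j+1)$. Now cover $[0,\tau_1]$ by steps of size $1/(2j)$, whose mean number is
bounded. This proves (i) for $\eps\le1/(2j)$. For larger $\eps$ it is trivial. The induction is complete.
\eop

\subsection{Proofs of the lemmas}
{\bf Proof of Lemma \ref{lem-AT}}\\
Let $\theta_j=\thb+t_ju_j$ and $\bz_j\in{\cal Z}(\theta_j)$ be as in (AT). By continuity, all cluster points of $(\bz_j)$ lie
in ${\cal Z}^*$. This proves (i), with $Q=1$.

(ii) For each pair of batches such that $F(\bz,\cdot)-F(\bz',\cdot)$ does not vanish identically near $\thb$, take the nonzero
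homogeneous term of lowest degree in its Taylor series at $\thb$. Let $Q$ be the product of these terms. If $Q(u)\ne0$, then for
large $j$ each difference has at $\theta_j$ the sign which its term has at $u$. So $\bz_j$ is eventually constant and is
determined by these signs, which are locally constant in $u$.

(iii) Let $Q(u)$ be the product of $(g-g')^\trp u$ over the pairs of distinct vertices $g,g'$. For $\bz'\in{\cal Z}^*$,
\[
F(\bz_j,\theta_j)-F(\bz_j,\thb)\ge F(\bz',\theta_j)-F(\bz',\thb).
\]
Divide by $t_j$. In the limit, every cluster point $\bz$ of $(\bz_j)$ maximizes $u^\trp\nabla_\theta F(\bz,\thb)$ over
${\cal Z}^*$. If $Q(u)\ne0$, the maximum over the polytope is attained at a single vertex, which is locally constant in $u$.
\eop

For the next two proofs we pass to logarithmic time. For $s=\log t\le0$ put $Y_s=\sqrt t\,U_t$ and $N_s=V_t/t\in{\cal K}$.
Since $A$ is invariant under dilations, It\^o's formula shows that $Y$ has
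\begin{equation}\label{logtime}
\mbox{diffusion matrix }N^{-1}A(Y)N^{-1}\quad\mbox{and drift }{\textstyle\frac12}Y-N^{-1}A(Y)Y,
\end{equation}
and that ${\rm d}N=(A(Y)-N)\,{\rm d}s$. Moreover $\sup_s\E|Y_s|^2<\infty$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem-supp}}\\
Let $(y_*,N_*)\in O$, where $N_*=\sum_i\alpha_iA_i$ is a convex combination. Choose $R$ such that
$\Prob(|Y_s|>R)\le\Prob(H)/2$ for all $s$. We have
\[
N_s=e^{-T}N_{s-T}+\int_0^Te^{r-T}A(Y_{s-T+r})\,{\rm d}r.
\]
Take $T$ large, and divide $[0,T]$ into intervals whose masses under $e^{r-T}{\rm d}r$ are proportional to the $\alpha_i$. On
$\{|Y_{s-T}|\le R\}$ consider a polygonal path from $Y_{s-T}$ to $y_*$ which, except for short transitions, rests during the $i$th
interval at a fixed interior point of $\{A=A_i\}$. If $Y$ stays close enough to this path, then $(Y_s,N_s)\in O$. The drift is
bounded near the path. So by (T) this has a conditional probability, given the past up to $s-T$, of at least some $c>0$ not
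depending on $s$. The probability in the lemma is at least $c\,\Prob(H)/2$.
\eop

\noindent
{\bf Proof of Lemma \ref{lem-uniq}}\\
Let $\phi(s,y,N)$ be smooth, with compact support in $\{s<0\}$. We show that
$\E\int_{-\infty}^0\phi(s,Y_s,N_s)\,{\rm d}s$ is the same for all solutions. By continuity of the paths, this determines the law
of $(Y_0,N_0)=(U_1,V_1)$. The combination of a gradient bound (Step 3) with the accessibility of one point (Step 5) is in the
spirit of Hairer and Mattingly \cite{HM}.

\medskip\noindent
\underline{Step 1: regularization.}
Write $\jb{y}=(1+|y|^2)^{1/2}$, and let $d$ be the distance to $\{Q=0\}$. For $\eps\le1/4$ we smooth a function $g$ by forming
$\int g(y+\eps\jb{y}z)J(z)\,{\rm d}z$, where $J$ is a smooth probability density supported in $B_1$. Let $A^\eps$ and $\chi^\eps$
arise in this way from $A$ and from the indicator of $\{d>4\eps\jb{y}\}$. Their derivatives of order $i$ are
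$O((\eps\jb{y})^{-i})$. We have $A^\eps=A$ on $\{d>\eps\jb{y}\}$, $\chi^\eps=0$ on $\{d\le2\eps\jb{y}\}$, and $\chi^\eps=1$ on
$\{d>6\eps\jb{y}\}$. Put
\begin{gather*}
a^\eps=\chi^\eps N^{-1}A^\eps N^{-1}+(1-\chi^\eps)I_p,\qquad b^\eps={\textstyle\frac12}y-N^{-1}A^\eps y,\\
{\cal L}^\eps={\textstyle\frac12}a^\eps:D_y^2+(b^\eps)^\trp\nabla_y+(A^\eps-N):\nabla_N.
\end{gather*}
Here $N$ ranges over a fixed compact convex neighborhood ${\cal N}$ of ${\cal K}$ in the positive definite matrices. Let
$(Y^\eps,N^\eps)$ be the diffusion generated by ${\cal L}^\eps$, started at $(y,N)$. Its second component stays in ${\cal N}$. The
product $N^\eps Y^\eps$ has drift $-\frac12N^\eps Y^\eps$ and a bounded diffusion matrix. Hence
\begin{equation}\label{mom}
\E\jb{Y^\eps_t}^2\le C\jb{y}^2\qquad(t\ge0).
\end{equation}
From now on constants may depend on $A$, $Q$ and $\phi$, but not on $\eps$. Define
\[
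v^\eps(s,y,N)=\E\int_0^\infty\phi(s+t,Y^\eps_t,N^\eps_t)\,{\rm d}t.
\]
Clearly $|v^\eps|+|\partial_sv^\eps|\le C$, and $v^\eps=0$ for $s\ge0$. For fixed $\eps$, the stochastic equation in the
coordinates $(Ny,N)$ has coefficients with bounded derivatives of all orders. By smooth dependence on the initial state,
$v^\eps$ is smooth and
\begin{equation}\label{kolm}
(\partial_s+{\cal L}^\eps)v^\eps=-\phi.
\end{equation}
For the same reason, on any set $\{s\ge s_*\}$ the derivatives of $v^\eps$ grow at most polynomially in $y$, and
$\nabla_Nv^\eps$ at most linearly. In particular
\[
\Lambda=\sup_{s\ge s_*,\,y,\,N}\jb{y}^{-2}|\nabla_Nv^\eps(s,y,N)|<\infty.
\]
We are going to bound $\Lambda$ independently of $\eps$ and $s_*$.

\medskip\noindent
\underline{Step 2: a local estimate.}
Fix an initial state $(s_0,y_0,N_0)$ with $s_0\ge s_*$, and let $\ell=1/(5\jb{y_0})$. Use the variables
$x=(y-y_0)/\ell\in B_1$ and $\omega=(s,N)/\ell^2$, and divide time by $\ell^2$. In this step $d$ refers to the polynomial
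$Q(y_0+\ell x)$. By (\ref{kolm}),
\begin{equation}\label{ell}
\bigl|{\textstyle\frac12}a^\eps:D_x^2v^\eps+\ell(b^\eps)^\trp\nabla_xv^\eps\bigr|+|\nabla_\omega v^\eps|\le C(1+\Lambda).
\end{equation}
Therefore $a^\eps$, $\ell b^\eps$, $v^\eps/(1+\Lambda)$ and the rescaled regularized process form an $\eps'$-system, with
$\eps'=8\eps\jb{y_0}/\ell$. The constant $\lambda$ of this system does not depend on $\eps$, $s_*$ or the initial state.

Put ${\cal J}=\chi^\eps|D_x^2v^\eps|+|\nabla_xv^\eps|$ and $\varrho(x)=\max\{d(x),\eps'\}$. We claim that for $|x|\le1/2$ and
$r\le\min\{\varrho(x),1/4\}$,
\begin{equation}\label{J}
{\cal J}\le Cr^{-2}+Cr(1+\Lambda)\qquad\mbox{and}\qquad{\cal J}\le C(1+\Lambda)\,r^{-2}E_r(x,\omega).
\end{equation}
On $B(x,r/20)$ the $x$-derivatives of $a^\eps$ of order $i$ are $O(r^{-i})$. Indeed, they vanish if $d(x)\ge2\eps'$, and
$r\le2\eps'$ otherwise. Apply the elliptic interior gradient estimate, with (\ref{ell}), to $v^\eps$ and to
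$v^\eps/(1+\Lambda)-\psi$, where $\psi$ attains $E_r(x,\omega)$. This gives both bounds for $|\nabla_xv^\eps|$.

If $\chi^\eps>0$ at $x$, then $d(x)\ge\varrho(x)/5$, and $A^\eps$ equals a constant $A_i$ on $B(x,d(x)/4)\supseteq B(x,r/20)$.
Restrict $v^\eps$ to the forward characteristic ${\rm d}N/{\rm d}s=A_i-N$ through $\omega$. Then (\ref{kolm}) becomes a uniformly
parabolic equation in $x$ and time, on a cylinder of radius $r/20$ and length $r^2$. Its coefficients are smooth on the scale $r$,
and its right-hand side $-\ell^2\phi$ is smooth. The interior Schauder estimate, applied to the same two functions, gives both
bounds for $|D_x^2v^\eps|$. For the second bound we use that $v^\eps/(1+\Lambda)$ changes by $O(r^2)$ along the characteristic. This
proves (\ref{J}).

Let $r_1\le1/16$. Where $\varrho\ge r_1$, use the first bound with $r=r_1$. Elsewhere use the second bound with $r=\varrho$; it shows
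that ${\cal J}\le C(1+\Lambda)q_{r'}$ for the dyadic number $r'\in[\varrho,2\varrho)$. Summing Lemma \ref{lem-key}\,(i) over the dyadic
$r'\in[\eps',2r_1]$, we obtain
\begin{equation}\label{loc}
\E\int_0^{\tau_1}(1+{\cal J})\,{\rm d}t\le Cr_1^{-2}+Cr_1^\kappa(1+\Lambda).
\end{equation}

\noindent
\underline{Step 3: the gradient bound.}
Let $w$ be the derivative of $v^\eps$ in a unit direction of the variable $N$. Differentiation of (\ref{kolm}) gives
\[
(\partial_s+{\cal L}^\eps-1)w=-\Xi,\qquad|\Xi|\le C\bigl(1+\chi^\eps|D_y^2v^\eps|+\jb{y}|\nabla_yv^\eps|\bigr).
\]
Hence $w(s,y,N)=\E\int_0^\infty e^{-t}\,\Xi(s+t,Y_t^\eps,N_t^\eps)\,{\rm d}t$. Divide the time axis into consecutive periods, starting
at times $\sigma_i$, each of which is a step of size $1$ in the coordinates of Step 2 attached to its initial state. The conditional mean
of $\int|\Xi|\,{\rm d}t$ over a period is at most $C$ times the right-hand side of (\ref{loc}). A period lasts at most one unit of time,
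its conditional mean duration is at least $c\ell^2$, and during it $\jb{Y^\eps}\ge c/\ell$. So by (\ref{mom})
\[
\E\sum_ie^{-\sigma_i}\le C\,\E\int_0^\infty e^{-t}\jb{Y_t^\eps}^2\,{\rm d}t\le C\jb{y}^2.
\]
It follows that $\Lambda\le Cr_1^{-2}+Cr_1^\kappa(1+\Lambda)$. Choosing $r_1$ small, we get $\Lambda\le C$.

By (\ref{ell}) and (H), the functions $v^\eps$ are now uniformly equicontinuous on $\R\times B_R\times{\cal N}$ for every $R$. Along some
sequence $\eps\to0$ they converge locally uniformly to a bounded function $v$, which is uniformly continuous on each of these sets. Note that
$v$ has been chosen without reference to a solution of (\ref{SDE}).

\medskip\noindent
\underline{Step 4: a martingale.}
Consider any solution, and condition on its past up to a stopping time. By (\ref{logtime}), the process $(Y,N)$ has the characteristics given
by ${\cal L}^\eps$ wherever $d>6\eps\jb{y}$. So, in the coordinates of Step 2, it also forms an $\eps'$-system with the same functions.
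(Beyond $s=0$ we may continue it as the regularized diffusion.) By (\ref{kolm}), Lemma \ref{lem-key}\,(ii) applies to
$v^\eps(s,Y_s,N_s)+\int^s\phi$, divided by $1+\Lambda$. For a fixed initial state, $\eps'\to0$ as $\eps\to0$. Hence
\[
v(s,Y_s,N_s)+\int_{-\infty}^s\phi(r,Y_r,N_r)\,{\rm d}r\qquad(s\le0)
\]
is a martingale during every local step of size $1/2$. This process is bounded, and consecutive steps do not accumulate. So it is a
martingale.

\medskip\noindent
\underline{Step 5: the singular start.}
By backward martingale convergence, $v(s,Y_s,N_s)$ has an almost sure limit $\zeta$ as $s\to-\infty$, which we take to be measurable with
respect to $\bigcap_{t>0}{\cal G}_t$. Since $v(0,\cdot)=0$, we have $\E\zeta=\E\int_{-\infty}^0\phi\,{\rm d}s$. Let $\zeta_0$ be a point of the
support of $\zeta$, and let $\eta>0$. Choose a neighborhood $O$ of $(0,A_1)$ on which $|v(s,\cdot)-v(s,0,A_1)|\le\eta$ for all $s$.
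Lemma \ref{lem-supp}, with $H=\{|\zeta-\zeta_0|<\eta\}$, shows that
\[
\limsup_{s\to-\infty}|v(s,0,A_1)-\zeta_0|\le2\eta.
\]
Thus $\zeta$ is almost surely equal to $\lim_{s\to-\infty}v(s,0,A_1)$, and this number does not depend on the solution.
\eop

\noindent
{\bf Proof of Lemma \ref{lem-id}}\\
(i) For $0<t\le1$ the process $r\mapsto t^{-1/2}S_{tr}$ is again a solution. By Lemma \ref{lem-uniq}, $(\sqrt t\,U_t,V_t/t)$ has the law of
$(U_1,V_1)$. It\^o's formula gives
\[
{\rm d}\bigl(U^\trp VU-\log\det V\bigr)=2U^\trp{\rm d}S-U^\trp A(U)U\,{\rm d}t.
\]
Integrate over $[t,1]$ and take expectations. The left-hand side gives $-p\log(1/t)$, and the right-hand side gives
$-\log(1/t)\,\E[U_1^\trp A(U_1)U_1]$.

(ii) By Girsanov's theorem, $S^h=S-Vh$ is under $\Prob_h$ a martingale with bracket $V$. Since $U_t=h+V_t^{-1}S_t^h$, we have
$\E_h|U_t-h|^2\le C/t$, uniformly in $h$. Let $h=Lu$. As $A$ is constant on an open cone around $u$, $\Prob_h(A(U_t)\ne A(u))\to0$ for each
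$t>0$. Integration over $t$ gives the first assertion. Further,
\[
\Prob\bigl(|U_1-h|\le\sqrt L\bigr)=\E_h\Bigl[\one\{|U_1-h|\le\sqrt L\}
\exp\bigl(-Lu^\trp S_1^h-{\textstyle\frac12}L^2u^\trp V_1u\bigr)\Bigr].
\]
With $\Prob_h$-probability tending to one, the indicator equals $1$ and the exponent is $-\frac12L^2u^\trp A(u)u+o(L^2)$.
\eop

\subsection{Proofs of the theorems}
{\bf Proof of Theorem \ref{th1}}\\
\underline{Step 1: linearization.} This step is as in \cite{FGS}. Put $g(x,\theta)=\nabla_\theta\mu(x,\theta)$ in model (LS), and
$g(x,\theta)=\nabla_\theta\mu(x,\theta)/{\sf v}(\mu(x,\theta))$ in model (ML). In both cases
$g\,(\nabla_\theta\mu)^\trp=f_\theta f_\theta^\trp$. By consistency, $\thh_k$ is almost surely, for large $k$, a zero of
$\sum_{i\le n_k}(Y_i-\mu(X_i,\theta))g(X_i,\theta)$. The Jacobian of this sum, divided by $-n_k$, is
\[
M(\xi_k,\theta)-\frac1{n_k}\sum_{i\le n_k}\bigl(e_i+\mu(X_i,\thb)-\mu(X_i,\theta)\bigr)\,\partial_\theta g(X_i,\theta).
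\]
By the strong law for martingales, $n_k^{-1}\sum e_i\,\partial_\theta g(X_i,\thb)\to0$ and $n_k^{-1}\sum|e_i|$ stays bounded, almost surely. By
uniform continuity, the displayed matrix is $M(\xi_k,\thb)+o(1)$, uniformly on the segment from $\thb$ to $\thh_k$. Thus, almost surely,
\begin{equation}\label{lin}
\sum_{i\le n_k}e_i\,g(X_i,\thb)=n_k\bigl(M(\xi_k,\thb)+o(1)\bigr)(\thh_k-\thb).
\end{equation}

\noindent
\underline{Step 2: tightness.} Let $\zeta_j$ be the sum of $e_ig(X_i,\thb)/(\sigma\sqrt p)$ over batch $j$. These vectors are martingale
differences, and $\E(\zeta_j\zeta_j^\trp|{\cal F}_{j-1})-M[\bX_j]\to0$ almost surely. They satisfy the conditional Lindeberg condition; in model (ML)
this follows from bounded fourth conditional moments. For $1/k\le t\le1$ put
\[
S_t^k=\frac1{\sqrt k}\sum_{j=2}^{\lfloor kt\rfloor}\zeta_j,\qquad
V_t^k=\int_{1/k}^tM[\bX_{\lfloor kr\rfloor+1}]\,{\rm d}r,\qquad
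U_t^k=\frac{\sqrt{kp}}{\sigma}\bigl(\thh_{\lfloor kt\rfloor}-\thb\bigr),
\]
and let all three vanish for $t<1/k$. The $V^k$ are uniformly Lipschitz, and the predictable bracket of $S^k$ differs from $V^k$ by a uniformly
vanishing amount.

By the Lindeberg condition we may truncate the increments of $S^k$ at a level tending slowly to zero and recenter them. We also stop the process when
the trace of its bracket exceeds a large constant. This changes $S^k$ and its bracket by $o(1)$, uniformly, in probability. The modified martingales
have vanishing jumps and bounded fourth moments. They are tight, with continuous limits \cite[VI.4.13 and VI.3.26]{JS}. Let $(S,V)$ be the weak limit of
a subsequence of $(S^k,V^k)$. By uniform integrability, $S$ and $SS^\trp-V$ are martingales in the filtration of $(S,V)$. So $\jb{S}=V$.

\medskip\noindent
\underline{Step 3: identification.} By consistency, all cluster points of $(\bX_j)$ lie in ${\cal Z}^*$. Hence ${\rm d}V/{\rm d}t$ lies in the convex
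hull of $\{M[\bz]:\bz\in{\cal Z}^*\}$, a compact set of positive definite matrices. Therefore $U=V^{-1}S$ is an It\^o process on $(0,1]$ which is regular
after localization. By (K), almost surely $Q(U_t)\ne0$ for almost all $t$.

By (\ref{lin}), $U^k-(V^k)^{-1}S^k\to0$ in probability, uniformly on compact subsets of $(0,1]$. By Skorokhod's representation we may assume that
$(S^k,V^k,U^k)\to(S,V,U)$ almost surely along the subsequence, uniformly on such sets. The rule of the algorithm says that, for almost all $t>1/k$,
\[
{\rm d}V^k_t/{\rm d}t=M[\bz]\quad\mbox{for some }\bz\in{\cal Z}\bigl(\thb+\sigma(kp)^{-1/2}U_t^k\bigr).
\]
By (AT) this derivative converges to $A(U_t)$ for almost all $t$. Bounded convergence shows that $S$ solves (\ref{SDE}). By Lemma \ref{lem-uniq} all
subsequences lead to the same law of $(U_1,V_1)$. Since $n_k/(kp)\to1$ and $M(\xi_k,\thb)-V_1^k\to0$, the asserted convergence follows.

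Conditioning on an event in ${\cal F}_{k_0}$ affects neither the almost sure statements nor the conditional distributions given ${\cal F}_j$, $j\ge k_0$.
After omitting the batches up to $k_0$ from $S^k$, the same proof applies.
\eop

\noindent
{\bf Proof of Theorem \ref{th2}}\\
If $A$ is constant, then $V_t=tA_1$ and $S$ is a Brownian motion with covariance $A_1$. Theorem \ref{th1} gives (i), with the stated limit, and (ii).

Assume (i), so that $U_1$ has a law ${\rm N}(\beta,\Sigma)$. By Lemma \ref{lem-supp}, $\Sigma$ is nonsingular. Then
$\Prob(|U_1-Lu|\le\sqrt L)\le\exp(-\frac12L^2u^\trp\Sigma^{-1}u+o(L^2))$, and Lemma \ref{lem-id}\,(ii) yields
\[
u^\trp\Sigma^{-1}u\le u^\trp A(u)u\qquad\mbox{whenever }Q(u)\ne0.
\]
Together with Lemma \ref{lem-id}\,(i) this gives
\[
p+\beta^\trp\Sigma^{-1}\beta=\E\bigl[U_1^\trp\Sigma^{-1}U_1\bigr]\le\E\bigl[U_1^\trp A(U_1)U_1\bigr]=p.
\]
So $u^\trp\Sigma^{-1}u=u^\trp A(u)u$ for almost all $u$. Each $A_i$ is the value of $A$ on a nonempty open set. Hence $A_i=\Sigma^{-1}$ for all $i$,
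which is (iii).

Assume (ii), with limit $M_\infty$. By the last assertion of Theorem \ref{th1}, $M_\infty$ has the law of $V_1$ and is independent of every
${\cal F}_k$. It is measurable with respect to $\sigma(\bigcup_k{\cal F}_k)$, so it is constant. The support of $V_1$ is ${\cal K}$, and (iii) follows.

Finally, let $O$ be an open set meeting ${\cal K}$, and let $H$ be the event that $M(\xi_k,\thb)\in O$ infinitely often. For every
$H_0\in{\cal F}_j$ of positive probability,
\[
\Prob(H|H_0)\ge\liminf_{k\to\infty}\Prob\bigl(M(\xi_k,\thb)\in O\,\big|\,H_0\bigr)\ge\Prob(V_1\in O)>0.
\]
Thus $\Prob(H|{\cal F}_j)\ge\Prob(V_1\in O)$ almost surely for all $j$, and $\Prob(H)=1$ by L\'evy's zero-one law. Letting $O$ run through a countable
base completes the proof.
\eop

\noindent
{\bf Proof of Theorem \ref{th3}}\\
We use the classical device of mixing likelihood ratios. For $w\in\R^p$ and $L>0$ define
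\[
g_L(|w|^2)=\int_{|z|\le L}\exp\bigl(z^\trp w-{\textstyle\frac12}|z|^2\bigr)\,{\rm d}z.
\]
The function $g_L$ is increasing, $g_L(x)\le(2\pi)^{p/2}e^{x/2}$, and $\E g_L(\chi_p^2)={\rm vol}(B_L)$ by Fubini's theorem. Take
$w=V_1^{-1/2}S_1$ and substitute $z=LV_1^{1/2}u$. By Lemma \ref{lem-id}\,(ii) and bounded convergence, as $L\to\infty$,
\begin{align*}
L^{-p}\,\E g_L(W_\infty)&=\int\E_{Lu}\bigl[\sqrt{\det V_1}\ \one\{u^\trp V_1u\le1\}\bigr]\,{\rm d}u\\
&\longrightarrow\int\sqrt{\det A(u)}\ \one\{u^\trp A(u)u\le1\}\,{\rm d}u=\Gamma\,{\rm vol}(B_1).
\end{align*}
The last equality follows from the substitution $z=A_i^{1/2}u$ on each cone $\{A=A_i\}$. Hence
$\E g_L(W_\infty)/\E g_L(\chi_p^2)\to\Gamma$. On the other hand,
\[
\E g_L(W_\infty)=g_L(0)+\int_0^\infty\Prob(W_\infty>x)\,{\rm d}g_L(x),
\]
and likewise for $\chi_p^2$. The term $g_L(0)$ and the integral over any bounded interval stay bounded, whereas $\E g_L(\chi_p^2)\to\infty$. So $\Gamma$
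lies between the lower and the upper limit of the ratio of the two tails.
\eop

\begin{thebibliography}{99}
\bibitem{Bass} Bass, R.F. (1998). {\em Diffusions and Elliptic Operators.} Springer.
\bibitem{BP} Bass, R.F.; Pardoux, E. (1987). Uniqueness for diffusions with piecewise constant coefficients.
{\em Probab. Theory Related Fields} 76, 557--572.
\bibitem{CC} Caffarelli, L.A.; Cabr\'e, X. (1995). {\em Fully Nonlinear Elliptic Equations.} Amer. Math. Soc.
\bibitem{CEF} Cerutti, M.C.; Escauriaza, L.; Fabes, E.B. (1991). Uniqueness for some diffusions with discontinuous
coefficients. {\em Ann. Probab.} 19, 525--537.
\bibitem{FG} Fan, L.; Glynn, P.W. Diffusion approximations for Thompson sampling in the small gap regime.
arXiv:2105.09232.
\bibitem{FGS1} Freise, F.; Gaffke, N.; Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with
univariate response. {\em Ann. Statist.} 49, 702--722.
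\bibitem{FGS2} Freise, F.; Gaffke, N.; Schwabe, R. Convergence of least squares estimators in the adaptive Wynn algorithm
for a class of nonlinear regression models. arXiv:1909.03763.
\bibitem{FGS} Freise, F.; Gaffke, N.; Schwabe, R. (2024). A $p$-step-ahead sequential adaptive algorithm for D-optimal
nonlinear regression design. {\em Statist. Papers} 65, 2811--2843. Numbering as in arXiv:2307.02086.
\bibitem{GT} Gilbarg, D.; Trudinger, N.S. (1983). {\em Elliptic Partial Differential Equations of Second Order.}
2nd ed., Springer.
\bibitem{HM} Hairer, M.; Mattingly, J.C. (2006). Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic
forcing. {\em Ann. of Math.} 164, 993--1032.
\bibitem{Han} Han, Q. (2026). Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
\bibitem{JS} Jacod, J.; Shiryaev, A.N. (2003). {\em Limit Theorems for Stochastic Processes.} 2nd ed., Springer.
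\bibitem{Kr1} Krylov, N.V. (1980). {\em Controlled Diffusion Processes.} Springer.
\bibitem{Kr2} Krylov, N.V. (1996). {\em Lectures on Elliptic and Parabolic Equations in H\"older Spaces.} Amer. Math. Soc.
\bibitem{KW} Kuang, X.; Wager, S. Weak signal asymptotics for sequentially randomized experiments. arXiv:2101.09855.
\bibitem{Lai} Lai, T.L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models.
{\em Ann. Statist.} 22, 1917--1930.
\bibitem{LW} Lai, T.L.; Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to
identification and control of dynamic systems. {\em Ann. Statist.} 10, 154--166.
\bibitem{LZ} Li, X.; Zhao, H. (2025). Globally-optimal greedy active sequential estimation.
{\em IEEE Trans. Inform. Theory} 71, 3871--3924.
\bibitem{Nad} Nadirashvili, N. (1997). Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly
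elliptic operators. {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 24, 537--549.
\bibitem{Pr} Pronzato, L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically
optimal. {\em Metrika} 71, 219--238.
\bibitem{Won} Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties.
{\em Pacific J. Math.} 159, 177--184.
\bibitem{ZJM} Zhang, K.W.; Janson, L.; Murphy, S.A. (2020). Inference for batched bandits.
{\em Adv. Neural Inf. Process. Syst.} 33.
\end{thebibliography}
\end{document}
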